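# Seasonal maxima of a spatiotemporal mixture model at any sampling resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) model streamflow by a convex combination of three Brown–Resnick processes and an inverted Brown–Resnick process. We ask how the largest value observed in a basin during a season depends on the stations and times at which the process is sampled. We find its tail probability up to constant factors, uniformly over networks, schedules and high thresholds, in all four dependence regimes. The probability grows as a power of the numbers of stations and times, with ratios of mixture weights as exponents. In the asymptotically independent regime we obtain exact asymptotics on grids of any mesh. These include a Pickands theorem for the inverted Brown–Resnick process, with twice the Gaussian exponent and a new constant. When the inverted component is sufficiently dominant, we also find the joint tail of seasonal maxima at several stations and the limiting distribution of the lags between their peaks.

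## 1 Introduction

A flood defense fails when flow exceeds its capacity at any moment, so the relevant quantity is a maximum over a season and often over a basin. Such maxima are computed from finitely many gauges and readings. A model fitted to one network and schedule therefore makes implicit predictions about what a denser network or more frequent readings would show.

The mixture model of Huser and Wadsworth (2019) lets the data choose between asymptotic dependence and independence. Li et al. (2026) extend it to space and time with four components, and prove for a simplified version that the largest weight determines the pairwise dependence regime. Two features make resolution matter in their model. One component is independent across times and another across stations, so every added reading brings new variation. In addition, their streamflow analysis gives the largest weight to an inverted max-stable process (Wadsworth and Tawn, 2012), whose extreme events shrink as they become more severe.

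Tail theory for these components mostly concerns a fixed, finite set of points, as in Papastathopoulos and Tawn (2016) and Engelke et al. (2019). Cotsakis et al. (2024) and Campbell et al. (2026) study how the extent of exceedances changes with the threshold. Robinson and Tawn (2000) and Drees et al. (2018) address the statistical effects of discrete sampling.

Exact results for maxima are available for other processes. The Gaussian theory is due to Pickands (1969) and Piterbarg (1996). Piterbarg (2004) treats grids that vary with the threshold, and Zhou and Xiao (2017) treat the joint maxima of two Gaussian fields. Dębicki and Hashorva (2020) study suprema of max-stable processes, and Dębicki et al. (2026) study infima of their log-normal spectral processes over long intervals. A large supremum of an *inverted* max-stable process is a different event, namely a failure of random sets to cover the domain. Janson (1986) solved the covering problem for convex sets, but here the sets are excursion sets of rough Gaussian fields. To our knowledge, the tail of this supremum has not been determined.

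**Contributions:** We show that $m$ stations and $n$ times act like $m^{\kappa_3}n^{\kappa_2}$ independent observations in the three asymptotically dependent regimes, where $\kappa_2$ and $\kappa_3$ are ratios of mixture weights. In the independent regime the same law holds within small cells, and the contributions of the cells add. On grids we identify the exact constant for this regime. We then show that joint floods have two time scales: the lags between peaks at different stations are much longer than the floods themselves. Our proofs use Pickands' double-sum scheme, with a covering inequality in place of the Gaussian estimates.

Section 2 fixes notation and Section 3 states the results. Section 4 applies them to the fitted streamflow model, and Section 5 discusses limitations. All proofs are in the Appendices.

## 2 Background

### 2.1 Brown–Resnick and inverted Brown–Resnick processes

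Write $p=(s,t)\in\mathbb R^2\times\mathbb R$. Let $\epsilon$ be a continuous centered Gaussian field with $\epsilon(0)=0$ and $\mathrm{Var}\{\epsilon(p)-\epsilon(p')\}=2\gamma(p-p')$, and put $\Theta=\exp(\epsilon-\gamma)$. Let $\Theta_l$ be independent copies of $\Theta$, and let $\Gamma_1<\Gamma_2<\cdots$ be an independent unit-rate Poisson process. The Brown–Resnick process $Z=\max_l\Theta_l/\Gamma_l$ is continuous and stationary, with unit Fréchet margins (Kabluchko et al., 2009).

On standard exponential margins this process is $R=-\log(1-e^{-1/Z})$, which satisfies $Z\le e^R\le Z+1$. The inverted process is $W=1/Z$. For $x_i\ge0$,
$$
P\{W(p_i)>x_i\text{ for all }i\}=e^{-\ell(x)},\qquad \ell(x)=\mathrm E\max_i x_i\Theta(p_i).
$$
The value $\ell(1,\dots,1)$ is the extremal coefficient of the points. For two points it equals
$$
2\Phi\big\{\sqrt{\gamma(p-p')/2}\big\}.\tag{1}
$$
We will use the following consequence of the Cameron–Martin formula:
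$$
\text{under }\Theta(p)\,dP,\text{ the field }\Theta(p+\cdot)/\Theta(p)\text{ has the law that }\Theta\text{ has under }P.\tag{2}
$$

### 2.2 Tail summaries

For two variables with the same continuous distribution, $\chi_\tau$ is the probability that one exceeds its $\tau$ quantile given that the other does. For a stationary process $X$ observed at stations $\mathcal S$ and times $\mathcal T$, define the effective number of observations at level $u$ by
$$
N(u)=\frac{P(\max_{\mathcal S\times\mathcal T}X>u)}{P\{X(0)>u\}}.
$$
We write $f\asymp f'$ if $f/f'$ is bounded above and below by positive constants.

## 3 Maxima of the spatiotemporal mixture model

### 3.1 Tail model

Fix $0<\alpha\le2$, and let $\gamma_S(s)=(\|s\|/\rho_S)^\alpha$ and $\gamma_T(t)=(|t|/\rho_T)^\alpha$. The full model of Li et al. (2026) is
$$
X=\lambda_1R_{ST}+\lambda_2R_S+\lambda_3R_T+\lambda_4W,
$$
where the weights are nonnegative and sum to one. The four processes are independent and have standard exponential margins.

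- $R_{ST}$ is a Brown–Resnick process in space and time. Our results allow any semivariogram as in Section 2.1.
- $R_S$ is Brown–Resnick in space with semivariogram $\gamma_S$, and is independent across times.
- $R_T$ is Brown–Resnick in time with semivariogram $\gamma_T$, and is independent across stations.
- $W$ is inverted Brown–Resnick with semivariogram $\gamma=\gamma_S+\gamma_T$. Its spectral process is thus $\Theta(s,t)=\Theta_S(s)\Theta_T(t)$, with independent factors.

We assume that the largest weight $\lambda_j$ is unique and put $\kappa_i=\lambda_i/\lambda_j$. Conditioning on the other three components shows that $P\{X(0)>u\}\asymp e^{-u/\lambda_j}$ for $u\ge0$.

Let $\mathcal S\subset[0,1)^2$ contain $m$ stations and $\mathcal T\subset[0,1)$ contain $n$ times. We write the threshold as
$$
u=\lambda_2\log n+\lambda_3\log m+\lambda_jv.\tag{3}
$$

### 3.2 Arbitrary networks

Partition the plane into a lattice of squares $Q$, and the line into intervals $I$, all of side $v^{-2/\alpha}$. Let $m_Q$ and $n_I$ count the stations in $Q$ and the times in $I$.

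**Theorem 1.** *Uniformly over finite nonempty $\mathcal S$ and $\mathcal T$ and over $v\ge1$:*

*(a) if $j\in\{1,2,3\}$, then $N(u)\asymp m^{\kappa_3}n^{\kappa_2}$;*

*(b) if $j=4$, then*
$$
N(u)\asymp\sum_{Q:\,m_Q>0}m_Q^{\kappa_3}\sum_{I:\,n_I>0}n_I^{\kappa_2}.
$$

Appendix B contains the proof. At $v=1$ the exceedance probability is bounded away from zero, so the theorem covers every threshold that is rarely exceeded. Part (b) gives $N(u)\asymp mn$ when each square and interval holds at most one point, as pairwise asymptotic independence would suggest. On denser networks the weights $\lambda_2$ and $\lambda_3$ determine the rate of growth, although neither is dominant.

### 3.3 Exact asymptotics under asymptotic independence

Let $j=4$, and let $\mathcal S$ and $\mathcal T$ be the regular grids with spacings $m^{-1/2}$ and $n^{-1}$, where $m$ is a perfect square. Both $m$ and $n$ may depend on $v$. The spatial extent and duration of a flood will be of order
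$$
r_S=\rho_Sv^{-2/\alpha},\qquad r_T=\rho_Tv^{-2/\alpha}.
$$
In these units the meshes are $a_v=1/(\sqrt m\,r_S)$ and $b_v=1/(nr_T)$. Suppose that $a_v\to a$ and $b_v\to b$ in $[0,\infty]$ as $v\to\infty$, which always holds along a subsequence. Put
$$
m_v=\begin{cases}m,&a>0,\\ r_S^{-2},&a=0,\end{cases}\qquad
n_v=\begin{cases}n,&b>0,\\ r_T^{-1},&b=0.\end{cases}
$$

The limit involves two independent fields. The first describes $W$ near a high value. Let $B,B_0,B_1,\dots$ be independent centered Gaussian fields that vanish at the origin and have semivariogram $g(s,t)=\|s\|^\alpha+|t|^\alpha$. With $\Gamma_0=0$ and $0<\omega\le1$, define
$$
M_\omega(z)=\min_{l\ge0}\{\Gamma_l+\omega B_l(z)\},\qquad z\in\mathbb R^3.
$$

The second describes $R_S$ and $R_T$. We define a measure $\mu_T$ and a set $\Xi_T$ of marked times $(t,y)$ as follows.

- If $b=0$, then $\mu_T$ is Lebesgue measure and $\Xi_T$ is a Poisson process on $\mathbb R^2$ with intensity $dt\,e^{-y}dy$.
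- If $b>0$, then $\mu_T$ is counting measure on $b\mathbb Z$, read as $\{0\}$ when $b=\infty$. Each of these times receives an independent standard exponential mark.

Define $\mu_S$ and an independent $\Xi_S$ in the same way on the plane, using $a$. Put $\Upsilon(s,t)=\kappa_3x+\kappa_2y$ if $(s,x)\in\Xi_S$ and $(t,y)\in\Xi_T$, and $\Upsilon=-\infty$ elsewhere. With $\mu=\mu_S\otimes\mu_T$, set
$$
H_\omega(a,b)=\mathrm E\left[\frac{\sup_z\exp\{M_\omega(z)+\omega\Upsilon(z)\}}{\int\exp\{M_\omega(z)\}\,\mu(dz)}\right].
$$
This ratio form follows Dieker and Yakir (2014) and Dębicki et al. (2017).

**Theorem 2.** *The constants $H_\omega(a,b)$ are positive and finite, and as $v\to\infty$,*
$$
P\Big(\max_{\mathcal S\times\mathcal T}X>u\Big)\sim\frac{H_1(a,b)}{1-\kappa_1}\,m_v^{1-\kappa_3}\,n_v^{1-\kappa_2}\,e^{-v}.
$$

There is no restriction on how fast $m$ and $n$ grow, so the theorem also gives continuous suprema of $W$.

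**Corollary 1.** *Let $D$ be $\{0\}\times[0,1]$, $[0,1]^2\times\{0\}$ or $[0,1]^3$. Correspondingly, let $d=1,2,3$ and $\rho=\rho_T,\ \rho_S^2,\ \rho_S^2\rho_T$. As $u\to\infty$,*
$$
P\Big(\sup_DW>u\Big)\sim\frac{\mathcal H}{\rho}\,u^{2d/\alpha}e^{-u},\qquad
\mathcal H=\mathrm E\left[\frac{\sup_z e^{M_1(z)}}{\int e^{M_1(z)}dz}\right],
$$
*where $z$ ranges over the linear span of $D$. For $\alpha=2$, the three values of $\mathcal H$ are $1/\sqrt\pi$, $1/4$ and $1/(6\sqrt\pi)$.*

Both results are proved in Appendix C. A stationary Gaussian field with the same local exponent $\alpha$ has the prefactor $u^{d/\alpha}$ on exponential margins, and a Brown–Resnick field has a constant prefactor. For $\alpha=2$ the covering sets are ellipsoids, and our constants agree with those of Janson (1986). The new cases are $\alpha<2$, including the choice $\alpha=1$ of Li et al. (2026).

### 3.4 Joint maxima and the timing of peaks

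Fix $k\ge2$ distinct stations $s_1,\dots,s_k$ and keep the regular time grid. Let $X_i^*=\max_{t\in\mathcal T}X(s_i,t)$, attained at time $T_i$. For $\alpha<2$, define
$$
\Psi(x)=\mathrm E\max_ie^{x_i}\Theta_S(s_i),\qquad
\theta=\Psi(0),\quad\omega_i=\partial_i\Psi(0),\quad c_{ii'}=-\partial_i\partial_{i'}\Psi(0).
$$
Here $\theta$ is the extremal coefficient of the stations. The $\omega_i$ lie in $(0,1)$ and sum to $\theta$, and $c_{ii'}>0$ for $i\ne i'$. With $y_1=0$, put
$$
U(y)=\sum_{i<i'}c_{ii'}|y_i-y_{i'}|^\alpha,\qquad J=\int_{\mathbb R^{k-1}}e^{-U(y)}\,dy_2\cdots dy_k.
$$

**Theorem 3.** *Suppose that $\alpha<2$, $j=4$ and $\theta\max(\lambda_1,\lambda_2)<\lambda_4$. Let $u=\lambda_2\log n+\lambda_4v$ with $v\to\infty$, and let $\mathcal E=\{\min_iX_i^*>u\}$.*

*(a) If $nv^{-1/\alpha}\to0$, then $P(\mathcal E)\sim nP\{\min_iX(s_i,0)>u\}$. Given $\mathcal E$, all exceedances at the $k$ stations occur at one common time, with probability tending to one.*

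*(b) If $nv^{-1/\alpha}\to\infty$ and $b_v\to b\in[0,\infty]$, then*
$$
P(\mathcal E)\sim C_b\,J\,(\rho_Tv^{-1/\alpha})^{k-1}\,n_v^{k-\theta\kappa_2}\,e^{-\theta v},
$$
*where*
$$
C_b=\mathrm E\Big[e^{\kappa_1\sum_i\omega_iR_{ST}(s_i,0)}\Big]\prod_{i=1}^kH_{\omega_i}(\infty,b).
$$

*(c) In the setting of (b) and given $\mathcal E$, the lags $v^{1/\alpha}(T_i-T_1)/\rho_T$, $i=2,\dots,k$, converge jointly to the distribution with density $e^{-U}/J$. All exceedances at station $i$ lie within $O_P(v^{-2/\alpha})$ of $T_i$. With probability tending to one, no two stations exceed $u$ at the same time.*

Joint floods thus look simultaneous on a coarse schedule, while on a fine one they do not overlap at all. This affects the dependence between seasonal maxima.

**Corollary 2.** *In Theorem 3(b), let $k=2$ and $b<\infty$, and put $\tau=P(X_1^*\le u)$. For some $C>0$, the pair $(X_1^*,X_2^*)$ has*
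$$
\chi_\tau\sim C(1-\tau)^{\theta-1}\{-\log(1-\tau)\}^{(3-2\theta)/\alpha},
$$
*whereas simultaneous values at the two stations have $\chi_\tau\asymp(1-\tau)^{\theta-1}$.*

At high resolution, seasonal maxima are therefore more tail dependent than simultaneous values when $\theta<3/2$, and less when $\theta>3/2$. The critical value depends on neither $\alpha$ nor the weights. Appendix D contains the proofs.

## 4 Implications for extreme streamflow

Li et al. (2026) take $\alpha=1$ and estimate $\lambda=(0.134,0.063,0.268,0.534)$ and $\rho_S=0.261$. Hence $j=4$, $\kappa_2\approx0.118$ and $\kappa_3\approx0.502$. On grids finer than the scale of a flood, Theorem 1 gives, with rounded exponents,
$$
N(u)\asymp m^{0.50}\,n^{0.12}\,v^{3.76}.
$$
On such grids, Theorem 2 shows that quadrupling the number of gauges roughly doubles the probability of recording an exceedance. Reading them 96 times as often multiplies it by about 1.7. Neither effect levels off while exceedances remain rare, so a return level from this model should be reported together with its resolution.

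Since $\theta\le k$, the condition of Theorem 3 holds for every pair and triple of stations. For a pair with $\gamma_S(s_1-s_2)=\gamma_0$, we have $c_{12}=\Phi'(\sqrt{\gamma_0/2})/\sqrt{2\gamma_0}$. The lag between the two peaks is then asymptotically Laplace with scale $\rho_T/(c_{12}v)$. By (1), the critical value $\theta=3/2$ occurs at distance $0.91\rho_S$, about a quarter of the side of the domain.

## 5 Discussion

The dominant weight describes pairs of observations, but maxima over many observations also depend on the weights of the two components that are independent across times or stations. We have quantified this dependence for arbitrary networks in every regime, and exactly for grids in the regime selected by the streamflow data.

Our results exclude ties for the largest weight. Theorem 3 does not cover $\theta\max(\lambda_1,\lambda_2)\ge\lambda_4$, where a max-stable component competes with $W$ to produce the joint flood, or the borderline $n\asymp v^{1/\alpha}$. We have no closed form for $\mathcal H$ when $\alpha<2$, and we have not assessed the accuracy of the limits at moderate thresholds.

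## Appendix A – Preliminary lemmas

All sampling points lie in a fixed bounded set. The positive constants $c$ and $C$ may change from line to line but do not depend on $v$, $m$ or $n$. Write $D_v(s,t)=(r_Ss,r_Tt)$, and let $K$ be a fixed compact set containing the origin. By self-similarity,
$$
-v\log\Theta(D_v\,\cdot)\overset d=B+g/v.\tag{4}
$$
By the Borell–TIS inequality, $\sup_K|B+g/v|$ has Gaussian tails, uniformly in $v\ge1$.

**Lemma 1.** *Take maxima and minima over a product of $m'$ stations and $n'$ times. Each of*
$$
\max R_{ST},\qquad\max R_S-\log n',\qquad\max R_T-\log m'\tag{5}
$$
*exceeds $x\in\mathbb R$ with probability at most $Ce^{-x}$. Each of*
$$
\min R_{ST},\qquad\max_t\min_sR_S-\log n',\qquad\max_s\min_tR_T-\log m'\tag{6}
$$
*exceeds $x\ge0$ with probability at least $ce^{-x}$. The constants do not depend on the stations or times.*

*Proof.* For any Brown–Resnick process and compact $D$,
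$$
P(\sup\nolimits_DZ\le z)=e^{-\mathrm E\sup_D\Theta/z},\qquad P(\inf\nolimits_DZ\le z)\le e^{-\mathrm E\inf_D\Theta/z}.\tag{7}
$$
The inequality holds because a single $l$ with $\inf_D\Theta_l>z\Gamma_l$ forces $\inf_DZ>z$. Both expectations are positive and finite. Now use $Z\le e^R\le Z+1$, with a union bound over the independent copies for (5) and their independence for (6). ∎

**Lemma 2 (covering inequality).** *Let $v\ge1$, $K_i=p_i+D_vK$ and $x_i\le2v$ for $i=1,\dots,r$. Put $A=\{\sup_{K_i}W>x_i\text{ for all }i\}$. With $C=C(K,r)$ and any real $y$,*
$$
P(A)\le Ce^{-\ell(x^+)},\tag{8}
$$
$$
P\{A,\ W(p_1)\le x_1-y\}\le C\min(1,e^{-y})\,e^{-\ell(x^+)}.\tag{9}
$$

*Proof.* Let $\beta_i=v\sup_{K_i}|\log\Theta-\log\Theta(p_i)|$, so that
$$
x_i^+\inf\nolimits_{K_i}\Theta\ge(x_i^+-2\beta_i)\Theta(p_i).
$$
By (2) and (4), $\beta_i$ has uniform Gaussian tails under $\Theta(p_i)dP$.

On $A$, no Poisson point $(\Gamma_l,\Theta_l)$ lies in the region $\{\Gamma\le\max_ix_i^+\inf_{K_i}\Theta\}$. The mean measure of this region is at least
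$$
\ell(x^+)-2\sum_i\mathrm E\{\beta_i\Theta(p_i)\}\ge\ell(x^+)-C,
$$
which gives (8).

The event in (9) also requires a point outside that region with $\Gamma\le(x_1-y)\Theta(p_1)$. Such points are independent of those inside the region, and their expected number is at most $\mathrm E\{\Theta(p_1)(2\beta_1-y)^+\}\le Ce^{-y}$. ∎

**Lemma 3.** *Consider either of the following settings:*

*(i) $k=1$, $p_1=0$ and $\omega_1=1$;*

*(ii) $\alpha<2$, $p_i=(s_i,t_i)$ with the stations of Section 3.4 and $t_i\to0$, and $K$ lies on the time axis.*

*Let $v\to\infty$ and $x/v\to1$. Given $\min_iW(p_i)>x$, the fields $W(p_i+D_v\,\cdot)-x$ converge jointly in law, in the uniform norm on $K$, to independent fields distributed as $(\xi+M_{\omega_i})/\omega_i$. Here $\xi$ is standard exponential and independent of $M_{\omega_i}$.*

*Proof.* Let $\Theta^*=\max_i\Theta(p_i)$. The conditioning removes the Poisson points with $\Gamma\le x\Theta^*$. For the others put $G=\Gamma/\Theta^*-x$. The pairs $(G,\Theta)$ form a Poisson process with intensity $dG\times\Theta^*dP$ on $G>0$, and
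$$
W(p_i+D_vz)-x=\min_{(G,\Theta)}\Big\{(x+G)\frac{\Theta^*}{\Theta(p_i)}e^{\zeta_i(z)/v}-x\Big\},\tag{10}
$$
where $\zeta_i(z)=-v\log\{\Theta(p_i+D_vz)/\Theta(p_i)\}$.

Under $P$, the field $\zeta_i$ is a copy of $B$ plus a drift tending uniformly to zero. The drift is $g/v$ in (i) and $O(vr_T^{\min(\alpha,1)})$ in (ii). In (i), $\Theta^*=1$. In (ii), $\zeta_i$ depends only on $\Theta_T$, while $\Theta(p_i)\to\Theta_S(s_i)$ in $L^2$. The largest $\Theta_S(s_i)$ is almost surely unique, and differentiating $\Psi$ gives
$$
\omega_i=\mathrm E\big[\Theta_S(s_i)\,1\{\Theta_S(s_i)\text{ is the largest}\}\big].\tag{11}
$$
In the limit, the points at which index $i$ attains $\Theta^*$ therefore form independent Poisson processes of rates $\omega_i$. Such a point contributes $G+B$ to the $i$th minimum in (10) and $+\infty$ to the others.

It remains to discard points with large $G$. For $1\le x\le2v$, each term in (10) is at least
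$$
x\log(1+G/x)-2\sup\nolimits_K|\zeta_i|\ge\log(1+G)-2\sup\nolimits_K|\zeta_i|.
$$
By the Cauchy–Schwarz inequality, $\sup_K|\zeta_i|$ has uniform Gaussian tails under $\Theta^*dP$. Hence the expected number of points with $G>G_0$ whose term falls below a given level somewhere on $K$ tends to zero as $G_0\to\infty$, uniformly in large $v$. The $i$th limit is thus $\min_{l\ge1}(\Gamma_l/\omega_i+B_l)$, which has the stated law. ∎

For an integer $L\ge1$, let $\Lambda_L$ be the following product over the three axes. An axis with limiting mesh $\delta$ contributes $[0,L]$ if $\delta=0$, the set $\{0,\delta,\dots,(L-1)\delta\}$ if $0<\delta<\infty$, and $\{0\}$ if $\delta=\infty$. Put
$$
h_\omega(L)=\mathrm E\sup\nolimits_{\Lambda_L}\exp(M_\omega+\omega\Upsilon).
$$

**Lemma 4.** *As $L\to\infty$, $h_\omega(L)/\mu(\Lambda_L)\to H_\omega(a,b)\in(0,\infty)$.*

*Proof.* Write $M=M_\omega$. Let $\nu$ be the $\sigma$-finite law of $f=x+M$ when $x$ has measure $e^{-x}dx$ on $\mathbb R$. The set $\{f(0)>x_0\}$ has mass $e^{-x_0}$, and on it the normalized law of $f$ is that of $x_0+\min_{l\ge1}(\Gamma_l+\omega B_l)$. Computing a Poisson void probability and letting $x_0\to-\infty$ gives
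$$
\nu\{f(z_i)>x_i\text{ for all }i\}=\exp\big[-\mathrm E\max_i\{x_i-\omega B(z_i)\}\big].
$$
These sets determine $\nu$. Since $B$ is centered with stationary increments, $\nu$ is translation invariant. Restricting it to $\{f(z)>0\}$ shows that, for nonnegative functionals $\mathcal F$,
$$
\mathrm E\big[e^{M(z)}\mathcal F\{M(z+\cdot)-M(z)\}\big]=\mathrm E\,\mathcal F(M).\tag{12}
$$

Next we show that $S_M=\int e^Md\mu$ is almost surely finite. For the unit cube $Q_z$ at $z\in\mathbb Z^3$ and $y\ge0$,
$$
P(\sup\nolimits_{Q_z}M>-y)\le\exp\{-\mathrm E(-y-\omega\sup\nolimits_{Q_z}B)^+\}\le Ce^{y-c\sqrt{g(z)}}.
$$
Taking $y=4\log\|z\|$ and applying the Borel–Cantelli lemma proves finiteness.

Let $\phi=e^{M+\omega\Upsilon}$. Insert $1=\int e^{M(z)}\mu(dz)/S_M$ in the definition of $h_\omega(L)$. By (12) and the invariance in law of $\Upsilon$ under shifts in the support of $\mu$,
$$
\frac{h_\omega(L)}{\mu(\Lambda_L)}=\mathrm E\,\frac{I_L(\phi)}{S_M},\qquad
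I_L(\phi)=\frac1{\mu(\Lambda_L)}\int\sup_{\Lambda_L-z}\phi\ \mu(dz).
$$
The set $\Lambda_L$ is a union of $\mu(\Lambda_L)$ translates of $\Lambda_1$, so $I_L\le I_1$. Also $\mathrm E(I_1/S_M)=h_\omega(1)<\infty$, because $M\le\omega B_0$ and $\kappa_2,\kappa_3<1$. For fixed $r$, as $L\to\infty$,
$$
\sup\phi\le I_L(\phi)\le\{1+o(1)\}\sup\phi+I_1(\phi1_{\{\|z\|>r\}}).
$$
The last term tends to zero as $r\to\infty$, since $I_1(\phi)<\infty$. Dominated convergence gives the limit and its finiteness. It is positive because $S_M<\infty$. ∎

## Appendix B – Proof of Theorem 1

### Case 1: $j\in\{1,2,3\}$

We must show that $P(\max X>u)\asymp e^{-v}$. Covering the cube by $O(x^{6/\alpha})$ small boxes and applying (8) with $v=x$ gives $P(\sup W>x)\le Cx^{6/\alpha}e^{-x}$ for $x\ge1$.

The variable $\max X-\lambda_2\log n-\lambda_3\log m$ is at most the $\lambda$-weighted sum of the variables in (5) and $\sup W$. Condition on the three nondominant terms and apply Lemma 1 to the dominant one. Since $\kappa_i<1$ for $i\ne j$, the resulting exponential moments are uniformly bounded. This gives the upper bound.

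The same variable is at least the weighted sum of the variables in (6). With probability at least $ce^{-v}$, the $j$th of these exceeds $v$ and the other two are positive. This gives the lower bound.

### Case 2: $j=4$

Call a product $\Delta$ of $m'$ stations and $n'$ times a *cell* if $\Delta\subset p_\Delta+D_vK$ for a chosen point $p_\Delta\in\Delta$. Define
$$
Y_\Delta=\kappa_1R_{ST}+\kappa_2(R_S-\log n')+\kappa_3(R_T-\log m'),
$$
$$
w_\Delta=u/\lambda_4-\kappa_2\log n'-\kappa_3\log m'\ge v.
$$
Put $Y^*_\Delta=(\max_\Delta Y_\Delta)^+$ and
$$
A_\Delta=\{\max\nolimits_\Delta X>u\}=\{\max\nolimits_\Delta(W+Y_\Delta)>w_\Delta\}.
$$
By Lemma 1, $P(\max_\Delta Y_\Delta\ge0)\ge c$, and $\mathrm Ee^{(1+\eta)Y_\Delta^*}\le C$ for small $\eta>0$. It follows that
$$
ce^{-w_\Delta}\le P(A_\Delta)\le Ce^{-\min(w_\Delta,2v)}.\tag{13}
$$
For the lower bound, evaluate $W$ at a maximizer of $Y_\Delta$. For the upper bound, condition on $Y_\Delta$ and apply (8) at level $\min(w_\Delta,2v)-Y_\Delta^*$.

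Now take two cells with $w=\min(w_\Delta,w_{\Delta'})\le2v$, and let $\vartheta$ be the extremal coefficient of $p_\Delta$ and $p_{\Delta'}$. For $x=(w-Y_\Delta^*,w-Y_{\Delta'}^*)$ we have both
$$
\ell(x^+)\ge w-Y_\Delta^*\qquad\text{and}\qquad\ell(x^+)\ge\vartheta w-Y_\Delta^*-Y_{\Delta'}^*.
$$
Average these with weights $1-\eta$ and $\eta$, and apply (8) and Hölder's inequality. Since $\vartheta-1\ge c\sqrt{\gamma(p_\Delta-p_{\Delta'})}$ by (1),
$$
P(A_\Delta\cap A_{\Delta'})\le C(e^{-w_\Delta}+e^{-w_{\Delta'}})\exp\big\{-cv\sqrt{\gamma(p_\Delta-p_{\Delta'})}\big\}.\tag{14}
$$

Apply these bounds to the nonempty cells $(\mathcal S\cap Q)\times(\mathcal T\cap I)$. We must show that $P(\bigcup A_\Delta)\asymp\Sigma$, where
$$
\Sigma=\sum_\Delta e^{-w_\Delta}=e^{-u/\lambda_4}\sum_Qm_Q^{\kappa_3}\sum_In_I^{\kappa_2}\ge e^{-v}.
$$
There are $O(v^{6/\alpha})$ cells. Those with $w_\Delta>2v$ therefore contribute $O(v^{6/\alpha}e^{-v})\Sigma$ to both $\Sigma$ and $\sum P(A_\Delta)$. The union bound and (13) give the upper estimate.

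For bounded $v$, the cell with the smallest $w_\Delta$ gives the lower estimate. For large $v$, let $\mathcal N$ count the events $A_\Delta$ that occur among cells with $w_\Delta\le2v$. Then $\mathrm E\mathcal N\ge c\Sigma$. The last factor in (14) has a bounded sum over $\Delta'$, because the partition has side $v^{-2/\alpha}$. Thus $\mathrm E\mathcal N^2\le C\Sigma$, and
$$
P(\mathcal N>0)\ge(\mathrm E\mathcal N)^2/\mathrm E\mathcal N^2\ge c\Sigma.\qquad∎
$$

## Appendix C – Proofs of Theorem 2 and Corollary 1

Divide the time grid into runs of $n'$ points, where $n'=\lfloor1/b_v\rfloor$ if $b=0$ and $n'=1$ otherwise. Divide each spatial axis in the same way, using $a_v$. The products of runs are cells, and their number is asymptotic to $m_vn_v$. They share the same $Y=Y_\Delta$ and $w=w_\Delta$, with
$$
e^{-w}\sim m_v^{-\kappa_3}n_v^{-\kappa_2}e^{-v},\qquad w=v+O(\log v).\tag{15}
$$

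Group the cells into *blocks*, with $L$ cells along each axis of finite limiting mesh and one cell along the other axes. A block contains $\mu(\Lambda_L)$ cells. Incomplete cells and blocks occur only at the ends of axes along which the number of blocks diverges, and are negligible by (13). For a block $F$, define $A_F=\{\max_FX>u\}$ and $Y_F^*=(\max_FY)^+$. By stationarity we may place its first corner at the origin, so that $D_v^{-1}F$ converges to $\Lambda_L$.

### Step 1: The three max-stable components

We claim that if $f_v\to f$ uniformly on compact sets and $f$ is continuous, then
$$
\max_{z\in D_v^{-1}F}\{f_v(z)+Y(D_vz)\}\ \Rightarrow\ \kappa_1R_{ST}(0)+\sup_{\Lambda_L}(f+\Upsilon),\tag{16}
$$
with $R_{ST}(0)$ independent of $\Upsilon$.

The block shrinks to the origin, so continuity lets us replace $R_{ST}$ by $R_{ST}(0)$. We may also replace $R_S(s,t)$ by $R_S(0,t)$. This is immediate if $\kappa_2=0$. If $b>0$ it follows from continuity, since the block has a bounded number of times.

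Suppose that $b=0$ and $\kappa_2>0$. As a spatial set $D$ shrinks to the origin, (7) gives
$$
P(\inf\nolimits_DZ\le z<\sup\nolimits_DZ)\le\mathrm E(\sup\nolimits_D\Theta_S-\inf\nolimits_D\Theta_S)/z=o(1)/z.
$$
Given finitely many levels, with probability tending to one none of the $Ln'$ functions $R_S(\cdot,t)-\log n'$ crosses any of them on $D$. Their maximum is tight by Lemma 1. Hence those that reach a fixed level $-x$ have oscillations tending to zero in probability. The others attain the maximum in (16) with probability that is uniformly small for large $x$, since by Lemma 1 that maximum is tight from below and the remaining terms are tight from above. This justifies the replacement. The same argument replaces $R_T(s,t)$ by $R_T(s,0)$.

What remains is one independent exponential variable for each time and each station. If $b>0$, the time variables are the marks of $\Xi_T$. If $b=0$, the points $\{t/r_T,\,R_S(0,t)-\log n'\}$ converge to $\Xi_T$ by the Poisson limit theorem. When $\kappa_2>0$, only marks above a fixed low level matter, as before. When $\kappa_2=0$, the marks are irrelevant and the rescaled times become dense. The stations are treated identically, which proves (16).

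### Step 2: One block

Fix $x>0$ and put $V=\kappa_1R_{ST}(0)+\sup_{\Lambda_L}(M_1+\Upsilon)$. By Lemma 3(i), (16) and the independence of $W$ and $Y$,
$$
e^wP\{A_F,\ W(0)>w-x\}\to e^xP(\xi+V>x)=\mathrm E\min(e^x,e^V).
$$
Conditioning on $Y$ and applying (9), with $x_1=w-Y_F^*$ and $y=x-Y_F^*$, gives
$$
e^wP\{A_F,\ W(0)\le w-x\}\le C\,\mathrm Ee^{(1+\eta)Y_F^*-\eta x}\le Ce^{-\eta x},
$$
where $C$ may depend on $L$. Letting $x\to\infty$, we obtain
$$
e^wP(A_F)\to\mathrm Ee^V=h_1(L)/(1-\kappa_1).\tag{17}
$$

### Step 3: Summation over blocks

The sum of $P(A_F\cap A_{F'})$ over distinct blocks is at most the sum of (14) over pairs of cells in distinct blocks. A pair whose cell indices differ by $\iota\in\mathbb Z^3$ contributes at most $Ce^{-w}\exp(-c\|\iota\|^{\alpha/2})$.

If $\iota$ is nonzero along an axis of infinite limiting mesh, this contribution is also $o(e^{-w})$. Otherwise, only a fraction $O(\|\iota\|/L)$ of such pairs lie in distinct blocks. By dominated convergence, the double sum is at most
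$$
\{C/L+o(1)\}\,m_vn_ve^{-w},
$$
with $C$ independent of $L$. Bonferroni's inequalities and (17) now show that every limit point of $P(\max X>u)/(m_vn_ve^{-w})$ lies within $C/L$ of $h_1(L)/\{(1-\kappa_1)\mu(\Lambda_L)\}$. Let $L\to\infty$ and use Lemma 4 and (15). ∎

### Proof of Corollary 1

Take $\lambda_4=1$, with $m=1$ if $d=1$ and $n=1$ if $d=2$. By continuity, for each $u$ we can choose a grid in $D$ so fine that its exceedance probability is within a factor $1-1/u$ of $P(\sup_DW>u)$. We may also require its rescaled mesh along $D$ to tend to zero. Theorem 2 then gives the asymptotic formula.

To evaluate the constant, use the measure $\nu$ from Lemma 4, restricted to the span of $D$:
$$
\mathcal H=\int1\{\sup f>0\}\frac{e^{f(0)}}{\int e^f}\,\nu(df).
$$
Write $1\{\sup f>0\}=\int1\{f(z)>0\}dz/\mathrm{vol}\{f>0\}$ and translate $f$ by $z$. This yields a sojourn formula of the type in Berman (1982):
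$$
\mathcal H=\mathrm E\{1/\mathrm{vol}(V_0)\},\qquad V_0=\{z:\Gamma_l+B_l(z)>0\text{ for all }l\ge1\}.
$$

For $\alpha=2$ the $B_l$ are linear. Then $V_0$ is the zero cell of a stationary isotropic Poisson hyperplane process, and a unit segment meets $1/\sqrt\pi$ hyperplanes on average. The mean reciprocal volume of the zero cell equals the intensity of cells, which equals the volume of the associated zonoid (Schneider and Weil, 2008, Sections 10.3–10.4). Here the zonoid is a ball whose radius is half the mean number of hyperplanes meeting a unit segment. Thus $\mathcal H$ is the volume of the $d$-dimensional ball of radius $1/(2\sqrt\pi)$. ∎

## Appendix D – Proofs of Theorem 3 and Corollary 2

### Step 1: The extremal coefficient at unequal times

By (2),
$$
\partial_i\Psi(x)=e^{x_i}P\{\log\Theta_S(s_{i'}-s_i)\le x_i-x_{i'}\text{ for all }i'\ne i\}.
$$
The Gaussian vector here is nondegenerate because $\alpha<2$. Hence $\Psi$ is smooth, $0<\omega_i<1$, and $\partial_i\partial_{i'}\Psi<0$ for $i\ne i'$. Its first and second derivatives are bounded by $Ce^{\max_ix_i}$. Adding a constant to every $x_i$ multiplies $\Psi$ by the exponential of that constant, so $\sum_i\omega_i=\theta$ and $\partial_i\Psi=\sum_{i'}\partial_i\partial_{i'}\Psi$.

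Let $\theta(\mathbf t)$ be the extremal coefficient of the points $p_i=(s_i,t_i)$, and write $\Theta_T=\exp(\epsilon_T-\gamma_T)$. Let $N_\sigma$ have coordinates $\sqrt\sigma\,\epsilon_T(t_i)-\sigma\gamma_T(t_i)$, so that $\theta(\mathbf t)=\mathrm E\Psi(N_1)$. Differentiate in $\sigma$, use Gaussian integration by parts, and substitute the identity for $\partial_i\Psi$. This gives
$$
\theta(\mathbf t)-\theta=\sum_{i<i'}\gamma_T(t_i-t_{i'})\int_0^1\mathrm E\{-\partial_i\partial_{i'}\Psi(N_\sigma)\}\,d\sigma.\tag{18}
$$
Each integral is positive and continuous in $\mathbf t$, and equals $c_{ii'}$ at $\mathbf t=0$.

Let $\vartheta$ be the extremal coefficient of the $2k$ points $(s_i,t_i)$ and $(s_i,t_i')$. Keeping only the station at which $\Theta_S$ is largest, (11) gives
$$
\vartheta\ge\sum_i\omega_i\,\mathrm E\max\{\Theta_T(t_i),\Theta_T(t_i')\}.
$$
Also $\vartheta\ge\theta(\mathbf t)$. Averaging these two bounds and using (1) and (18), we get
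$$
\vartheta-\theta\ge c\sum_{i<i'}|t_i-t_{i'}|^\alpha+c\sum_i|t_i-t_i'|^{\alpha/2}.\tag{19}
$$

### Step 2: Two tuples of cells

At each station, form cells and blocks as in Appendix C with $m=1$ and $a=\infty$. Then $e^{-w}\sim n_v^{-\kappa_2}e^{-v}$. For a tuple $\boldsymbol\Delta$ with one cell at each station, starting at times $t_i$, put $A_{\boldsymbol\Delta}=\bigcap_iA_{\Delta_i}$. For two such tuples and small $\eta>0$,
$$
\mathrm E\exp\Big\{\sum_i(\omega_i+\eta)Y^*_{\Delta_i}+\eta\sum_iY^*_{\Delta_i'}\Big\}\le C.\tag{20}
$$
To see this, treat the three independent components separately, using Lemma 1 and Hölder's inequality. For $R_{ST}$ and $R_S$ we need $(\theta+2k\eta)\max(\kappa_1,\kappa_2)<1$. Since $R_T$ is independent across stations, it requires only $(\omega_i+2\eta)\kappa_3<1$.

Apply (8) to the $2k$ cells, at levels $x$ given by $w-Y^*$. By (11), $\ell(x^+)\ge\theta w-\sum_i\omega_iY^*_{\Delta_i}$. We also have $\ell(x^+)\ge\vartheta w-\sum_i(Y^*_{\Delta_i}+Y^*_{\Delta'_i})$. Average these with weights $1-\eta$ and $\eta$, and use (19) and (20):
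$$
P(A_{\boldsymbol\Delta}\cap A_{\boldsymbol\Delta'})\le Ce^{-\theta w}\exp\Big\{-cv\sum_{i<i'}|t_i-t_{i'}|^\alpha-cv\sum_i|t_i-t_i'|^{\alpha/2}\Big\}.\tag{21}
$$
The bound includes the case $\boldsymbol\Delta=\boldsymbol\Delta'$.

### Case 1: $nv^{-1/\alpha}\to0$

Here the cells are single points and $w=u/\lambda_4$. Each of the $n$ tuples with equal times has probability $P\{\min_iX(s_i,0)>u\}\ge e^{-\theta w}$. Since $vn^{-\alpha}\to\infty$, (21) shows that all other tuples together have probability $o(ne^{-\theta w})$. The sum over pairs of distinct tuples is also $o(ne^{-\theta w})$. Bonferroni's inequalities give part (a).

### Case 2: $nv^{-1/\alpha}\to\infty$

Blocks now have length $o(v^{-1/\alpha})$. Take a tuple $\mathbf F$ of blocks starting at times $t_i$, with $t_1=0$ by stationarity. Suppose that $v^{1/\alpha}t_i/\rho_T\to y_i$, where the $y_i$ are distinct. By (18), for fixed $x$,
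$$
P\{\min\nolimits_iW(p_i)>w-x\}\sim e^{-\theta w-U(y)+\theta x}.
$$
Given this event, Lemma 3(ii) and the argument for (16) show that the probability of $A_{\mathbf F}=\bigcap_iA_{F_i}$ tends to $\mathrm E\prod_i\min(1,e^{V_i-\omega_ix})$, where
$$
V_i=\omega_i\kappa_1R_{ST}(s_i,0)+\sup\nolimits_{\Lambda_L}\big(M^{(i)}_{\omega_i}+\omega_i\Upsilon^{(i)}\big).
$$
The fields $M^{(i)}_{\omega_i}$ are independent by Lemma 3. The $\Upsilon^{(i)}$ are independent because the blocks eventually share neither a station nor a time.

The remaining part of $A_{\mathbf F}$ has probability at most $Ce^{-\theta w-\eta x}$. This follows from (9), the first lower bound on $\ell$ in Step 2, and (20), which holds for blocks with a constant depending on $L$. Letting $x\to\infty$ and using $\sum_i\omega_i=\theta$ gives
$$
e^{\theta w}P(A_{\mathbf F})\to e^{-U(y)}\,\mathrm E\Big[e^{\kappa_1\sum_i\omega_iR_{ST}(s_i,0)}\Big]\prod_ih_{\omega_i}(L).
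$$

Put $\Pi_v=n_v^k(\rho_Tv^{-1/\alpha})^{k-1}e^{-\theta w}$. Each station has asymptotically $n_v/\mu(\Lambda_L)$ blocks, and the sum over their relative positions is a Riemann sum in $y$. The bound (21) supplies an integrable majorant and makes incomplete blocks negligible. Therefore
$$
\frac1{\Pi_v}\sum_{\mathbf F}P(A_{\mathbf F})\to J\,\mathrm E\Big[e^{\kappa_1\sum_i\omega_iR_{ST}(s_i,0)}\Big]\prod_i\frac{h_{\omega_i}(L)}{\mu(\Lambda_L)}.\tag{22}
$$
If the rescaled lags are restricted to a rectangle, the same limit holds with $J$ replaced by the integral of $e^{-U}$ over that rectangle.

For the double sum, consider two tuples of cells whose indices differ by $\iota\in\mathbb Z^k$. If $b<\infty$ and they lie in different tuples of blocks, some $\Delta_i$ is within $\|\iota\|$ cells of the end of its block. There are $O(n_v\|\iota\|/L)$ choices for this cell. Summing (21) over the other $k-1$ cells gives at most
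$$
Ce^{-\theta w}(n_vv^{-1/\alpha})^{k-1}\exp(-c\|\iota\|^{\alpha/2}).
$$
If $b=\infty$, the contribution of each $\iota\ne0$ is instead $o(\Pi_v)$, with the same summable decay in $\iota$. In both cases,
$$
\sum_{\mathbf F\ne\mathbf F'}P(A_{\mathbf F}\cap A_{\mathbf F'})\le\{C/L+o(1)\}\Pi_v.\tag{23}
$$
Since $\mathcal E=\bigcup_{\mathbf F}A_{\mathbf F}$, part (b) follows from (22), (23) and Lemma 4 on letting $L\to\infty$.

By (23), given $\mathcal E$, exactly one event $A_{\mathbf F}$ occurs with probability at least $1-C/L-o(1)$. Its $i$th block then contains every exceedance at station $i$, including $T_i$, and has diameter $O(Lv^{-2/\alpha})$. The version of (22) for rectangles gives the limiting law of the lags. That law has no ties, so the exceedances at different stations are disjoint in time with probability tending to one. This proves part (c). ∎

### Proof of Corollary 2

Theorem 2 with $m=1$ gives $1-\tau\sim Cn_v^{1-\kappa_2}e^{-v}$, so $v\sim-\log(1-\tau)$. By Theorem 3(b),
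$$
P(\mathcal E)/(1-\tau)^\theta\sim Cn_v^{2-\theta}v^{-1/\alpha}.
$$
For $b<\infty$, $n_v$ is asymptotic to a constant multiple of $v^{2/\alpha}$, which proves the first claim. For simultaneous values, take $n=1$. The joint exceedance probability lies between $e^{-\theta w}$ and $Ce^{-\theta w}$ by Case 1 and (21), and the marginal probability is of order $e^{-w}$. ∎
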